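# Static Module Assignment for Low Power Is Polylogarithmically Competitive under Markovian Control Flow

Claude

*Autonomous unpublished manuscript*

Network flow gives optimal low-power functional unit binding for a scheduled data flow graph. With branches and loops, one binding has to serve every execution path. In this work we study binding for an arbitrary controller whose transitions follow a known Markov chain. Switching costs are symmetric integers that obey the triangle inequality. We develop a randomized polynomial-time algorithm that binds each operation permanently to one of the $k$ given units. Its long-run expected switching cost is $O(\log^{11}N\log^{6}k)$ times that of a binder that sees the entire execution in advance and may rebind at every step. Here $N$ bounds the size of the design and the costs. Thus the $k$-server problem on a Markov source has a polylogarithmically competitive algorithm that never looks at where its servers are. A factor $\Omega(\log N)$ is unavoidable. The guarantee extends to multicycle operations within basic blocks, and to leakage under power gating when waking a unit is instantaneous and costs at least as much as an operation or a step of leakage. Multiple supply voltages cost a further factor $(V_H/V_L)^2$.

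Categories and Subject Descriptors: B.5.2 [**Register-Transfer-Level Implementation**]: Design Aids—*Optimization*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Design, Theory

Additional Key Words and Phrases: Control data flow graph, functional unit binding, high-level synthesis, $k$-server problem, low power design, Markov chain, power gating

## 1. INTRODUCTION

The dynamic power of a functional unit (FU) depends on how many signals toggle between its consecutive operations. Functional unit binding, or module assignment, decides which operations become consecutive. In a data flow graph (DFG), the binding fixes the predecessor of each operation. In a control data flow graph (CDFG), the predecessor depends on the branches taken since the unit was last used, which may have been arbitrarily long ago.

Binding for DFGs is well understood. Chang and Pedram [1995] and Lyuh and Kim [2003] used network flow to reduce switching activity. Chen et al. [2006] combined flow-based binding with voltage assignment, and named the extension to CDFGs, with attention to leakage, as future work. Chang and Pedram [1996] treated pipelining and conditional branches by multicommodity flow, without a polynomial running time. Khouri et al. [1998] used branch probabilities for power estimation. We know of no polynomial-time binding algorithm with a nontrivial guarantee for general control flow.

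There is also a question that precedes any algorithm. If the execution path were known, we could unroll it and bind it optimally by network flow. How much is lost by wiring each operation to one unit for all paths?

Binding a known path is the offline $k$-server problem [Chrobak et al. 1991], with units as servers. Online $k$-server algorithms achieve polylogarithmic ratios [Bubeck et al. 2018; Coester and Cosson 2026; OpenAI 2026], but they choose a server from the current configuration and the history. Algorithms for Markov paging [Karlin et al. 2000] inspect the configuration, and so do the algorithms usually called memoryless [Huang 2026]. None of these yields a binding. Fixed assignments have been analyzed for *independent* requests, against online algorithms [Cogill and Lall 2006; Dehghani et al. 2017]. For identically distributed independent requests, a tight ratio $O(\log k)$ against the offline optimum was obtained recently [arXiv 2026a, 2026b]. That case corresponds to one multiway branch inside one loop.

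In this article, we prove a polylogarithmic ratio for every Markov chain and every metric, with no additional units. The binding is computed in randomized polynomial time, so it also approximates the best static binding. The result is a worst-case guarantee with a large exponent, and we report no experiments.

We use several known tools:

- The tree embedding is that of Fakcharoenphol et al. [2004].
- Subtree rank variables come from Bubeck et al. [2018].
- Following the conditional law of the offline optimum appears in Kesselheim et al. [2026] and OpenAI [2026]. The latter also contains the subadditivity used in Lemma 3 and a close relative of Lemma 2.
- Our slot allocator adapts the multiround hashing of Berger et al. [2022].

The new step is to remove all dependence on history. We trap slowly changing, history-dependent allocations between nested allocations that depend only on the controller state. A fixed-point argument then selects, for each operation, a unit that is correct for every history.

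In the following, Sections 2 and 3 give the architecture and power models. Section 4 presents the algorithm and its analysis. Section 5 gives lower bounds, and Section 6 concludes this article.

## 2. ARCHITECTURE MODEL

The data path has $k\ge2$ identical FUs. Different operation types are bound separately. The scheduled CDFG is given by its controller, which has a finite state set $S$ and takes one control step per state. State $s$ executes a set $O_s$ of at most $k$ operations. The sets $O_s$ are disjoint, and $O$ is their union. Until Section 4.7, each operation takes one step.

Branch probabilities form an irreducible rational transition matrix $P$ with stationary distribution $\pi$. A terminating program is modeled by returning from its exit to its entry. We place no other restriction on the transition graph. A *trace* $X_0,\dots,X_T$ is a run of the chain started from $\pi$.

A *binding of a trace* assigns each executed operation to an FU, using distinct FUs within a step. A *static binding* is a map $\beta:O\to\{1,\dots,k\}$ that is injective on each $O_s$. It induces a binding of every trace.

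## 3. POWER MODEL

### 3.1 Switching Activity

An idle FU keeps its last operands. Executing $o'$ on an FU whose previous operation was $o$ costs $d(o,o')$, and the first operation on an FU is free. The values of $d$ are nonnegative integers. They are symmetric, vanish on the diagonal, and satisfy the triangle inequality. The toggle counts optimized by Chen et al. [2006] are Hamming distances, so they have these properties.

Let $\mathrm{cost}(\beta)$ be the limit, as $T\to\infty$, of the expected cost of $\beta$ on the trace divided by $T$. Let $\mathrm{OPT}_T$ be the minimum cost over all bindings of the trace. The *clairvoyant optimum* is

$$\mathrm{OPT}=\liminf_{T\to\infty}\mathbb E[\mathrm{OPT}_T]/T .$$

It is a lower bound for every static binding and every run-time binder.

### 3.2 Multiple Vdds and Power Gating

Section 4.7 uses a fuller model. The states are partitioned into *basic blocks*, which are paths entered only at their first state and left only at their last. Each operation has a fixed start state and a set of permitted voltages in $[V_L,V_H]$ that includes $V_H$. Each permitted voltage gives a duration that ends within the block, and $V_H$ gives the shortest. An operation stays on one FU while it executes. A voltage assignment is *feasible* if at most $k$ operations are active in each state.

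At voltage $V$, the switching cost is multiplied by $(V/V_H)^2$. We write $\rho=(V_H/V_L)^2$. An FU must be awake to execute, and it leaks $\ell>0$ per step while awake. Waking is instantaneous and costs an integer $W\ge\max(\ell,\max d)$. *Energy* is the sum of these three costs, and its long-run averages are defined as above. Multiplexers, level converters and rail switching are not modeled.

The *timeout policy* puts an FU to sleep after $\tau=\lceil W/\ell\rceil$ consecutive idle steps.

## 4. STATIC FUNCTIONAL UNIT BINDING WITH CONTROL FLOW

### 4.1 Problem Formulation

*Inputs.* The controller $(S,P)$, the sets $O_s$, the costs $d$, and the number $k$ of FUs.

*Objective.* Find a static binding $\beta$ with $\mathrm{cost}(\beta)$ small relative to OPT.

We assume $k<|O|$, since otherwise every operation gets its own FU. We put $N=\max(|S|,|O|,\max d)$.

An example shows the main difficulty. Let the controller perform a random walk on a path of $m$ states, and let one FU serve two operations, one at each end. The FU switches once per $\Theta(m^2)$ steps. Suppose that an analysis assigns one of the two operands to this FU in every state. The assignment changes across some edge, and that edge is crossed once per $\Theta(m)$ steps. Charging for the changes of a state-determined configuration can therefore lose a polynomial factor. Our binding will depend only on the state, but we will charge its cost to configurations that depend on history.

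### 4.2 Definitions and Problem Reduction

We use the following result of Fakcharoenphol et al. [2004]. For any $n$-point metric $d$, one can sample in polynomial time a rooted tree whose leaves are the points and whose internal weights are powers of two, decreasing downward. The lowest common ancestor (lca) of distinct points $x,y$ has weight at least $d(x,y)$ and expected weight $O(\log n)\,d(x,y)$.

LEMMA 1. *For an integer $H=O(\log N)$ with $H\ge10$, one can sample a full binary tree of height at most $H$ with leaf set $O$ and weights $w_v\ge0$, nonincreasing downward and zero at the leaves, such that*

$$d(o,o')\le w_{\mathrm{lca}(o,o')},\qquad \mathbb E\,w_{\mathrm{lca}(o,o')}=O(\log N)\,d(o,o').$$

PROOF. Apply the cited result to the classes of operations at mutual distance zero. Replace each class by a node of weight zero with its operations as children. Positive distances lie in $[1,N]$, so $O(\log N)$ levels suffice.

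Consider a node with $n$ leaves below it, of which $n_i$ lie below its $i$th child. By Kraft's inequality, we can replace it by a binary tree that has this child at depth at most $\lceil\log_2(n/n_i)\rceil$. New nodes inherit the weight, and nodes with one child are contracted. The logarithms telescope along each path. □

We write $|v|$ for the depth of $v$. Throughout, $a$ and $b$ denote the children of an internal node $v$. Let $\omega_u$ be the weight of the parent of $u$, with $\omega_{\rm root}=0$. Set

$$\kappa=1+\frac1H,\qquad \eta=\frac1{4H},\qquad \varphi=\frac1{1300H^2N}.$$

The *$\gamma$-tracker* of a positive sequence $Y_0,\dots,Y_T$ starts at $Z_0=Y_0$ and takes $Z_t$ to be the point of $[Y_t,\gamma Y_t]$ nearest to $Z_{t-1}$. The *drift* of a sequence adapted to a filtration $(\mathcal F_t)$ is $\sum_t\mathbb E\,\big|\mathbb E[Y_t-Y_{t-1}\mid\mathcal F_{t-1}]\big|$.

LEMMA 2. *Let $Y$ take values in $[\varphi,8]$, and let $1<\gamma\le2$. If $Y$ or its time reversal has drift at most $V$, then its $\gamma$-tracker satisfies*

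$$\mathbb E\sum_t|Z_t-Z_{t-1}|=O\!\left(\frac{\log N}{\gamma-1}\right)(V+1).$$

PROOF. Read $Y$ in the direction in which the hypothesis holds, and let $u_z$ count its upcrossings of $[z/\gamma,z]$. Sum the increments of $Y$ over the steps at which an upcrossing is in progress. The sum is at least $(z-z/\gamma)u_z-8$. These steps are chosen predictably, so the sum has expectation at most $V$. Hence $\mathbb E u_z\le (V+8)/(z-z/\gamma)$.

The tracker rises past $z$ only when $Y_t>z$, and falls past $z$ only when $Y_t<z/\gamma$. For almost every $z$, rises and falls alternate, so there are at most $2u_z+2$ of them. The variation of $Z$ is the integral of this number over $z\in[\varphi,16]$. □

### 4.3 Linear Programming Formulation

A *profile* is a positive vector $q=(q_{u,j})$, indexed by nodes $u$ and $1\le j\le k$. Informally, $q_{u,j}$ is the probability that fewer than $j$ FUs hold operations below $u$. Define

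$$D_u(j)=\sum_{i\le j}q_{u,i}\quad(0\le j\le k),\qquad D_u(j)=D_u(k)+j-k\quad(j>k).$$

A profile is *consistent* if, at every internal node,

$$D_v(i+j)\le D_a(i)+D_b(j)\qquad(0\le i,j\le k).\tag{1}$$

It is *nearly consistent* if (1) holds with the right side multiplied by $\kappa$. Let $\|q\|=\sum_u\omega_u\sum_j|q_{u,j}|$.

Our linear program chooses a consistent profile $q^s$ for each state, with entries in $[\varphi,8]$ and with $q^s_{o,1}\le4\varphi$ for all $o\in O_s$. It minimizes

$$\sum_{s'}\Big\|\sum_s\pi_sP_{ss'}\,(q^{s'}-q^s)\Big\|.\tag{2}$$

The inner sum lies inside the norm, so fluctuations that average to zero are free. Let LP denote the optimum.

LEMMA 3. *The program is feasible, and $\mathbb E[\mathrm{LP}]=O(\log^4N)\cdot\mathrm{OPT}$ over the choice of tree.*

PROOF. Fix $T$ and an optimal binding of each trace, chosen independently of the tree. At time $t$, locate each FU at its latest operation. Before its first use, locate it at its first operation, and locate an unused FU at a fixed leaf. Let $C_u(t)$ count the FUs below $u$, and put

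$$Y_{u,j}(t)=\varphi+\Pr[\,C_u(t)<j\mid X_0,\dots,X_t\,].$$

The drifts of $Y_{u,1},\dots,Y_{u,k}$ sum to at most $\mathbb E\sum_t|C_u(t)-C_u(t-1)|$. A move from $o$ to $o'$ changes at most $2H$ counts, each with $\omega_u\le w_{\mathrm{lca}(o,o')}$. Let $Z_{u,j}$ be the $\kappa$-tracker of $Y_{u,j}$. Averaging also over the tree, Lemmas 1 and 2 give

$$\mathbb E\sum_t\|Z(t)-Z(t-1)\|=O(H^2\log^2N)\,\mathbb E[\mathrm{OPT}_T]+o(T).\tag{3}$$

Define $z_t(s)=\mathbb E[Z(t)\mid X_t=s]$ and $q^s_{u,j}=\kappa^{|u|}\,T^{-1}\sum_{t=1}^Tz_t(s)_{u,j}$. We have $\kappa^{H+1}\le4$, and $C_o(t)\ge1$ whenever $o\in O_{X_t}$. So the bounds on the entries hold.

For consistency, fix $s$ and let $F_u(J)=\varphi J+T^{-1}\sum_{t=1}^T\mathbb E[(J-C_u(t))^+\mid X_t=s]$. Since $Y\le Z\le\kappa Y$ and $C_u\le k$,

$$D_u(J)\le\kappa^{|u|+1}F_u(J)\ \ (J\le2k),\qquad D_u(J)\ge\kappa^{|u|}F_u(J)\ \ (J\le k).$$

Since $C_v=C_a+C_b$, we have $F_v(i+j)\le F_a(i)+F_b(j)$. This gives (1).

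Finally, $Z(t-1)$ is a function of $X_0,\dots,X_{t-1}$. The Markov property therefore yields

$$\sum_s\pi_sP_{ss'}\big(z_t(s')-z_{t-1}(s)\big)=\mathbb E\big[(Z(t)-Z(t-1))\,\mathbf 1_{X_t=s'}\big].$$

Average over $t$, take norms, and sum over $s'$. This bounds (2) by $4T^{-1}\mathbb E\sum_t\|Z(t)-Z(t-1)\|+o(1)$. Apply (3) and take the lower limit in $T$. □

### 4.4 Rounding Profiles to FU Counts

We next turn a profile into integers $n_u$, the numbers of FUs reserved for the subtrees. As in dependent rounding [Srinivasan 2001], siblings compete at random for a marginal unit. We add a *margin* $\mu\ge1$, which makes the outcome comparable across nearby profiles.

Draw $\xi$ uniformly from $[0,1/4]$. Independently for each pair of siblings, draw $U_a$ uniformly from $(0,1)$ and set $U_b=1-U_a$. The same draws are used for all profiles and margins. Put

$$m_u=\max_{0\le j\le k}\big(j-\mu D_u(j)\big),\qquad \theta_u=\xi+\eta|u|,\qquad \sigma_u=\max(0,\lfloor m_u-\theta_u\rfloor).$$

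We define $n=R_\mu(q)$ from the top down, starting with $n_{\rm root}=k$. An index $1\le i\le k$ is *granted* to child $a$ if

- (G1) $\mu D_a(i)\le\eta U_a$, and
- (G2) $i+j\le n_v$ for every $0\le j\le k$ with $D_b(j)/U_b\le\mu^2D_a(i)/U_a$.

Let $n_a$ be the maximum of $\sigma_a$ and the granted indices. The rule for $b$ is symmetric.

LEMMA 4. *For every outcome of the draws:*

(1) *If $q$ is consistent, then $n_a+n_b\le n_v$ at every internal node.*

(2) *If $\gamma\ge1$ and $q/\gamma\le q'\le\gamma q$, then $R_{\gamma\mu}(q)\le R_\mu(q')$ coordinatewise.*

PROOF. (1) Consistency gives $m_a+m_b\le m_v$. When the two maximizers sum to more than $k$, this uses $\mu\ge1$ and the definition of $D_v$ beyond $k$. By (G1), we always have $n_a\le m_a+\eta$.

If $n_b=\sigma_b\ge1$, then

$$n_a+n_b\le m_a+\eta+m_b-\theta_b\le m_v-\theta_v ,$$

and so $n_a+n_b\le n_v$. The case $n_a=\sigma_a\ge1$ is symmetric.

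Otherwise, each of $n_a,n_b$ is zero or granted. Suppose that they are not both zero, and name the children so that $D_b(n_b)/U_b\le D_a(n_a)/U_a$. Then $n_a$ is granted, and (G2) gives the claim.

(2) Use induction from the root, with primes denoting quantities of $R_\mu(q')$. We have $\mu D'_a(i)\le\gamma\mu D_a(i)$. Hence $\sigma_a\le\sigma'_a$, and (G1) carries over to $q'$. Any $j$ tested by (G2) for $(q',\mu)$ is also tested for $(q,\gamma\mu)$, and $n_v\le n'_v$. So every granted index remains granted. □

LEMMA 5. *Let $1\le\mu\le\kappa$, let $q,q'$ be nearly consistent, and let $n=R_\mu(q)$ and $n'=R_\mu(q')$. Then:*

(1) *$\Pr[n_u<i]\le81H^2D_u(i)$ for every node $u$ and $1\le i\le k$.*

(2) *For every depth $h$, $\ \mathbb E\sum_{|u|=h}\omega_u|n_u-n'_u|=O(H^2)\,\|q-q'\|$.*

PROOF. We first simplify the rule. If $D_u(J)\le9\eta$, then $J\le k$ and $m_u-\theta_u\ge J-9\kappa\eta-\frac12\ge J-1$. Thus

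$$D_u(J)\le9\eta\ \Longrightarrow\ n_u\ge\sigma_u\ge J-1.\tag{4}$$

Call $i\in\{0,\dots,k\}$ a *pivot* of $a$ if $D_a(i)\le4\eta$, and either $i=k$ or $D_a(i+1)>2\eta$. Let $i,j$ be pivots of $a,b$, and let $J=i+j$. Then $D_v(J)\le8\kappa\eta\le9\eta$. By (4), $n_v\ge J-1$ and $\sigma_a\ge i-1$.

Indices above $i$ fail (G1), so $n_a=\sigma_a$ if $i=0$. Suppose that $i\ge1$ satisfies (G1). Every $j'$ tested by (G2) has $D_b(j')\le\mu\eta\le2\eta$, so $j'\le j$. The tests with $j'<j$ pass because $n_v\ge J-1$. Therefore, for $i\ge1$,

$$n_a=\max(\sigma_a,\ i-1+\mathbf 1_{E_a}),\qquad E_a=\{U_a\ge\mu D_a(i)/\eta\}\cap\big(\{U_a>\alpha_a\}\cup\{n_v\ge J\}\big),\tag{5}$$

where

$$\alpha_a=\frac{\mu^2D_a(i)}{\mu^2D_a(i)+D_b(j)}\le\frac{\kappa^2D_a(i)}{D_a(i)+D_b(j)}.$$

Set $\alpha_a=0$ if $i=0$. Then $\alpha_a+\alpha_b\le\kappa^2$. Note that $U_a$ is independent of $n_v$.

(1) We prove $\Pr[n_u<i]\le c_{|u|}D_u(i)$, where $c_0=0$ and $c_{h+1}=\kappa/\eta+\kappa^3c_h$. This suffices, since $c_h\le H\kappa^{3H}/\eta\le81H^2$.

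Take as pivots the largest indices with $D\le2\eta$. Below the pivot of $a$, the probability is zero. Above it, the claimed bound exceeds one. At the pivot, (5), induction and near consistency bound the probability by

$$\kappa D_a(i)/\eta+\alpha_a\,c_{|v|}\,\kappa\,\big(D_a(i)+D_b(j)\big)\le c_{|a|}D_a(i).$$

(2) Let $\delta_u=\sum_j|q_{u,j}-q'_{u,j}|$. Nearly consistent profiles form a convex set, so by subdividing the segment from $q$ to $q'$ we may assume that all $\delta_u\le\eta$. The largest index with $D_u\le3\eta$ is then a pivot for both profiles. We use these pivots and write $\Delta_u=\mathbb E|n_u-n'_u|$.

Averaging over $\xi$ gives $\mathbb E|\sigma_a-\sigma'_a|\le4|m_a-m'_a|\le4\kappa\delta_a$. If $i\ge1$ and exactly one of $E_a,E'_a$ holds, then one of three events occurs.

- $U_a$ lies between $\mu D_a(i)/\eta$ and $\mu D'_a(i)/\eta$. This has probability at most $\kappa\delta_a/\eta$.
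- $U_a$ lies between $\alpha_a$ and $\alpha'_a$, and $n_v<J$. We have $|\alpha_a-\alpha'_a|\le\kappa^2(\delta_a+\delta_b)/(D_a(i)+D_b(j))$. By part (1), $\Pr[n_v<J]\le81H^2\kappa\,(D_a(i)+D_b(j))$. So this event has probability $O(H^2)(\delta_a+\delta_b)$.
- $U_a\le\alpha'_a$ and $n_v\ne n'_v$. This has probability at most $\alpha'_a\Delta_v$.

Adding the bounds for the two children gives

$$\Delta_a+\Delta_b\le\kappa^2\Delta_v+O(H^2)(\delta_a+\delta_b).$$

Multiply by $\omega_a=\omega_b=w_v$. We have $w_v\Delta_v\le\omega_v\Delta_v$, since $\Delta_{\rm root}=0$. Sum over each depth and iterate, using $\kappa^{2H}<8$. □

### 4.5 A Monotone Slot Allocator

The counts do not say which FUs are reserved. We give every node slots $1,\dots,k$, and identify the slots of the root with the FUs. The slots $(a,i)$ and $(b,j)$ of the children are called the *items* of $v$. We need to place items into the slots of $v$.

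An *instance* $(i,j,c)\in\{0,\dots,k\}^3$ contains the first $i$ items of $a$ and the first $j$ items of $b$, and has slots $1,\dots,c$ open. It is *feasible* if $i+j\le c$. We write $I\preceq I'$ if $I'$ contains all items of $I$ and has no additional open slot.

Let $\Lambda=\lceil8\ln(k+1)\rceil$. Partition the slots, from $k$ downward, into intervals $K_0,\dots,K_{L-1}$. An interval whose largest slot is $y$ has size $\max(1,\lfloor y/\Lambda\rfloor)$, so $L=O(\log^2k)$.

Fix an order of the $2k$ items, and give each item $x$ a *choice* $f_r(x)\in K_r$ for each $r$. In round $r=0,\dots,L-1$, each open slot of $K_r$ receives the first unplaced item of the instance that chooses it, if there is one.

For any item $x$, whether or not it is in $I$, let $\lambda_x(I)$ be the first round $r$ in which $f_r(x)$ is open and is chosen by no earlier item of $I$ that is unplaced at the start of the round. Let $\lambda_x(I)=L$ if there is no such round. An item of $I$ with $\lambda_x(I)=r<L$ is placed in $f_r(x)$.

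LEMMA 6. *In expected polynomial time, we can find choices such that:*

(1) *If $I\preceq I'$, then $\lambda_x(I)\le\lambda_x(I')$ for every item $x$.*

(2) *Changing one coordinate of an instance by one changes the occupant of at most one slot in each $K_r$.*

(3) *Every item of every feasible instance is placed.*

PROOF. (1) By induction on the round, the unplaced items of $I$ are unplaced in $I'$. Whatever blocks $x$ in $I$ therefore blocks it in $I'$.

(2) Closing a slot has no effect before its round. In its round it affects only that slot, and leaves at most one extra item unplaced. An extra unplaced item affects only the slot it chooses, and again leaves at most one extra item for the next round.

(3) Make the choices independently and uniformly. By (1), it suffices to treat $i+j=c$. Suppose that all open slots of earlier rounds are filled, and that $K_r$ has largest slot $y$ and contains an open slot. Then $\min(c,y)\ge y/2$ items remain. If $|K_r|=1$, its slot is filled. Otherwise, a given open slot stays empty with probability at most $e^{-\Lambda/2}\le(k+1)^{-4}$. A union bound over $(i,j)$ and the slots gives failure probability at most $1/3$. We check all instances and redraw on failure. □

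### 4.6 Constructing the Binding

Set $G=HL$, $B=GL$, $M=2BH$ and $\gamma=1+1/(4HM)$. Then $\gamma^{2M}\le\kappa$. The algorithm has four steps.

*Step 1.* Sample the tree and solve the linear program.

*Step 2.* For every state $s$ and $0\le p\le M$, compute

$$n^p(s)=R_{\gamma^{2(M-p)}}(q^s).$$

By Lemma 4, these vectors increase with $p$. The run is *successful* if $n^0_o(s)\ge1$ for all $s$ and all $o\in O_s$. By Lemma 5(1), it fails with probability at most $81H^2\cdot4\varphi\cdot N\le1/4$. On failure, output any static binding.

*Step 3.* For each internal node $v$, let $z_v=2B(H-1-|v|)$ and form the instances

$$I_v^p(s)=\big(n_a^{z_v+p}(s),\ n_b^{z_v+p}(s),\ n_v^{z_v+2B-p}(s)\big),\qquad0\le p\le B.$$

By Lemma 4, they are feasible and $I_v^0(s)\preceq\dots\preceq I_v^B(s)$. Draw $g_v$ uniformly from $\{0,\dots,G-1\}$, independently for each node.

*Step 4.* Route each $o\in O_s$ upward, starting in slot 1 of its leaf. Suppose that it has reached item $x=(a,i)$ of $v$ with $i\le n_a^{z_v}(s)$. This holds initially, by success. Then $x$ belongs to every $I_v^p(s)$, so

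$$\lambda(r)=\lambda_x\big(I_v^{g_vL+r}(s)\big),\qquad 0\le r\le L,$$

is nondecreasing with values in $\{0,\dots,L-1\}$. Take the least $r\ge0$ with $\lambda(r+1)\le r$. It exists, since $r=L-1$ qualifies. Minimality gives $\lambda(r)\ge r$, and hence

$$\lambda(r)=\lambda(r+1)=r.\tag{6}$$

Move $o$ to slot $f_r(x)$ of $v$. This slot is open, so its number is at most $n_v^{z_v+2B}(s)$. That is the condition required at the parent of $v$. Let $\beta(o)$ be the root slot that $o$ reaches.

The following objects are used only in the analysis. Given a trace, let $\tilde q(t)$ be the coordinatewise $\gamma$-tracker of $q^{X_t}$. It is nearly consistent, because $q^{X_t}\le\tilde q(t)\le\gamma q^{X_t}$. For $0\le p<M$, put

$$\tilde n^p(t)=R_{\gamma^{2(M-p)-1}}(\tilde q(t)).$$

Lemma 4(2) gives $n^p(X_t)\le\tilde n^p(t)\le n^{p+1}(X_t)$. For $0\le p<B$, define

$$\tilde I_v^p(t)=\big(\tilde n_a^{z_v+p}(t),\ \tilde n_b^{z_v+p}(t),\ \tilde n_v^{z_v+2B-p-1}(t)\big).$$

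Then

$$I_v^p(X_t)\preceq\tilde I_v^p(t)\preceq I_v^{p+1}(X_t).\tag{7}$$

At time $t$, a slot of $v$ that lies in $K_r$ *points* to its occupant in $\tilde I_v^{g_vL+r}(t)$, if it has one. Following pointers from an FU gives a unique downward path of slots. Different intervals $K_r$ use different instances, so several paths may merge. The *multiplicity* of a slot is the number of FUs whose paths contain it.

LEMMA 7. *Fix a trace, a time $t$, and all draws except the $g_v$.*

(1) *In a successful run, the path of $\beta(o)$ ends at leaf $o$ for every $o\in O_{X_t}$. In particular, $\beta$ is a static binding.*

(2) *The multiplicity of a slot of $u$ depends only on the $g_v$ at proper ancestors of $u$, and has expectation less than 3.*

PROOF. (1) Suppose that Step 4 moves $o$ from $x$ to $f_r(x)$. By (6), (7) and Lemma 6(1), item $x$ belongs to $\tilde I_v^{g_vL+r}(t)$ and is placed there in round $r$. So $f_r(x)$ points to $x$, whatever the history was. The pointers thus retrace the route of $o$. A path has only one end, and every state occurs in some trace, so $\beta$ is injective on each $O_s$.

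(2) At most one slot of each $K_r$ points to a given item $x$ of $v$. If one does, then $\lambda_x(\tilde I_v^{g_vL+r}(t))=r$. By (7) and Lemma 6(1), the number of slots pointing to $x$ is therefore at most

$$1+\lambda_x\big(I_v^{(g_v+1)L}(X_t)\big)-\lambda_x\big(I_v^{g_vL}(X_t)\big).$$

The average over $g_v$ telescopes to at most $1+L/G=\kappa$. The multiplicity of $x$ is the sum of the multiplicities of the slots pointing to it. Those multiplicities depend only on draws above $v$, while the pointers of $v$ depend only on $g_v$. By induction, the expected multiplicity at depth $h$ is at most $\kappa^h<3$. □

THEOREM 1. *Consider any irreducible Markov controller with single-step operations and costs as in Section 3.1. The algorithm runs in expected polynomial time and returns a static binding on the given $k$ FUs. With probability at least $1/2$,*

$$\mathrm{cost}(\beta)=O(\log^{11}N\,\log^6k)\cdot\mathrm{OPT}.$$

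PROOF. Define the *position* of an FU as the node at which its path ends. Give distinct nodes the distance $w_{\rm lca}$. This satisfies the triangle inequality, because weights are nonincreasing downward. By Lemmas 1 and 7(1), the cost of $\beta$ on the trace in a successful run is at most the total distance traveled by the positions.

Suppose that a position changes between $t-1$ and $t$. Take the first slot on its path whose pointer changes, and let $v$ be its node. This slot lies on both the old and the new path, so the position moves by at most $w_v$. We may therefore charge each changed pointer $w_v$ times the multiplicity of its slot at time $t$. Whether a pointer of $v$ changes does not depend on the draws $g$ above $v$. By Lemma 7(2), the expected movement is at most

$$3\,\mathbb E\sum_vw_v\cdot\#\{\text{pointers of $v$ that change at time }t\}.$$

By Lemma 6(2), the number of changed pointers in $K_r$ is at most the $\ell_1$ distance between the triples $\tilde I_v^{g_vL+r}(t-1)$ and $\tilde I_v^{g_vL+r}(t)$. Summing over $r$ and averaging over $g_v$ gives

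$$\frac1G\sum_{p<B}\big|\tilde I_v^p(t)-\tilde I_v^p(t-1)\big|_1 .$$

Now fix the tree and the trace, which determine $\tilde q$. All nodes of one depth have the same $z_v$. For each depth and each $p$, apply Lemma 5(2) to these nodes and to their children. Here $w_v=\omega_a=\omega_b$, and $w_v\le\omega_v$ except at the root, whose count is constant. There are at most $H$ depths, and $B/G=L$. So the expected movement at time $t$ is

$$O(H^3L)\,\|\tilde q(t)-\tilde q(t-1)\|.\tag{8}$$

The reversed trace is a Markov chain that moves from $s'$ to $s$ with probability $\pi_sP_{ss'}/\pi_{s'}$. Hence the reversal of $q^{X_t}_{u,j}$ has drift

$$T\sum_{s'}\Big|\sum_s\pi_sP_{ss'}\big(q^{s'}_{u,j}-q^s_{u,j}\big)\Big|.$$

With weights $\omega_u$, these drifts sum to $T\cdot\mathrm{LP}$. Since $1/(\gamma-1)=O(H^3L^2)$, Lemma 2 gives

$$\mathbb E\sum_t\|\tilde q(t)-\tilde q(t-1)\|=O(H^3L^2\log N)\,T\cdot\mathrm{LP}+o(T).\tag{9}$$

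Combining (8), (9) and Lemma 3, we obtain

$$\mathbb E[\mathrm{cost}(\beta)\,\mathbf 1_{\rm success}]=O(H^6L^3\log^5N)\cdot\mathrm{OPT}=O(\log^{11}N\log^6k)\cdot\mathrm{OPT}.$$

The run fails with probability at most $1/4$. By Markov's inequality, it succeeds and exceeds four times this bound with probability at most $1/4$.

The linear program has polynomial size. The real random variables are only compared with polynomially many rationals of polynomial length, so their bits can be drawn as needed. □

The law of the latest operation of an FU, given the current state, is a hitting distribution of the reversed chain. So $\mathrm{cost}(\beta)$ can be computed by solving linear systems. Keeping the best of $r$ runs lowers the failure probability to $2^{-r}$.

With one operation per state, Theorem 1 has a simple reading. For every irreducible Markov chain on a finite metric space with integer distances, the points can be divided into $k$ fixed territories, one per server, at a polylogarithmic loss against the offline optimum.

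### 4.7 Extension for Multiple Vdds and Power Gating

We now use the model of Section 3.2, and let $N$ also bound $W$ and $k$.

THEOREM 2. *Given a feasible voltage assignment in the model of Section 3.2, a static binding can be computed in expected polynomial time that has the following property with probability at least $1/2$. Its long-run expected energy under the timeout policy is $O(\rho\log^{11}N\log^6k)$ times that of the best clairvoyant binding and gating for those voltages. If the assignment uses $V_H$ throughout, the same bound holds against a clairvoyant that also chooses the voltage of every execution.*

PROOF. Cut each operation into single-step *pieces*, which inherit its distances. For pieces $x,y$ executed at times $t,t'$, put

$$c=d(x,y)+\min(W,\ \ell\,|t-t'|).$$

This satisfies the triangle inequality. The *$c$-cost* of a binding is the sum of $c$ over consecutive pieces on each FU. Below we ignore additive terms that are bounded independently of $T$.

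*Energy and $c$-cost.* Between consecutive pieces $g$ steps apart, an FU either leaks $\ell g$ or pays $W$. So the $c$-cost is at most $\rho$ times the energy under any gating. The factor $\rho$ is not needed when all voltages are $V_H$. The timeout policy pays $\ell g\le2W$ if $g\le\tau$, and at most $\ell\tau+W+\ell\le4W$ otherwise. So its energy is at most four times the $c$-cost.

*Binding the pieces.* For each state $s$, add a state $s^*$ with the original outgoing probabilities of $s$. Let $s$ detour to $s^*$ with probability $1/\tau$. State $s^*$ has $k$ dummy operations. Dummies are at distance zero from one another and at distance $W$ from every piece. Since $d\le W$, the triangle inequality still holds. The new instance has size polynomial in $N$, and takes between one and two steps per original step.

Any binding of the pieces of an original trace extends to the new instance. Two consecutive pieces $g$ steps apart are separated by a detour with probability

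$$f=1-(1-1/\tau)^g=\Theta(\min(1,\ell g/W)).$$

Their expected cost is $(1-f)d+2fW=\Theta(c)$. Theorem 1 therefore gives a static binding of the pieces whose $c$-cost is $O(\log^{11}N\log^6k)$ times the clairvoyant $c$-cost.

*Rejoining the pieces.* In each basic block, list the pieces of each FU used there as a walk. A *break* is a pair of successive pieces $x,x'$ of one operation that lie on different walks. Cut the first walk just after $x$ and the second just before $x'$. Exchange the tails, and insert a virtual copy of $x'$ at the cut of the second walk.

This removes the break and creates no other. It keeps at most one real piece per step on each walk, and preserves the first point of each walk. It adds at most $2\ell$ to the total length.

When no break remains, append to each walk a virtual visit to its original last point. By going through its first point, this costs at most its new length plus its old length. Every FU now enters and leaves the block as it did before, so costs between blocks are unchanged.

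A block of original length $A$ with $j$ breaks now has length at most $3A+4\ell j$. Each piece already contributed at least $\ell$ to the $c$-cost, so the total grows by a factor of at most 7. Deleting the virtual visits cannot increase it. This proves the first claim.

For the second claim, raise every voltage of the clairvoyant solution to $V_H$. Its binding and gating remain legal, and its energy grows by a factor of at most $\rho$. The argument above then loses no further factor $\rho$. □

## 5. OPTIMALITY STUDY

Exact optimization is out of reach unless P = NP, and some logarithmic loss is necessary in Theorem 1. Part (2) below is the classical paging bound [Fiat et al. 1991]. Part (3) shows that wiring alone, without any lack of foresight, causes such a loss.

THEOREM 3. *In the model of Section 3.1:*

(1) *Minimizing $\mathrm{cost}(\beta)$ is NP-hard, even for $k=2$ and Hamming distances.*

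(2) *There are instances with Hamming distances in which every static binding costs $\Omega(\log N)\cdot\mathrm{OPT}$.*

(3) *There are instances with $k=2$ in which every static binding costs $\Omega(\log N)$ times as much as a run-time binder that does not know the future.*

PROOF. (1) We reduce from maximum cut [Garey et al. 1976]. Let the controller be the random walk on a connected simple graph. State $s$ has operations $(s,0)$ and $(s,1)$, with one bit per edge. Orient the edges arbitrarily. The bit of $(s,i)$ for an edge is $i$ if $s$ is its tail, $1-i$ if $s$ is its head, and 0 otherwise.

A static binding chooses the index $x_s$ bound to the first FU. On a transition along $ss'$, the bit of that edge contributes 2 if $x_s=x_{s'}$ and 0 otherwise. The other bits contribute an amount independent of $x$. So minimizing the cost maximizes the cut.

(2) Draw the state independently and uniformly from $k+1$ states, each with one operation, represented by distinct unit vectors. A static binding switches with long-run probability at least $1/(k+1)$. A clairvoyant switches $O(1)$ times per maximal phase containing $k$ distinct operations. Such phases have expected length $\Theta(k\log k)$.

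(3) Take the random walk on a connected cubic graph with $n$ vertices and girth $g=\Omega(\log n)$ [Erdős and Sachs 1963]. Give each edge a bit $y_{ss'}$. State $s$ has operations $(s,0)$ and $(s,1)$. Join $(s,i)$ to $(s',i\oplus y_{ss'})$, and let $d$ be the resulting graph distance, truncated at $g$. A run-time binder follows these edges and pays 2 per step.

A path from $(s,0)$ to $(s,1)$ projects to a closed walk with odd bit sum, and such a walk contains a cycle. So these two operations are at distance $g$. A static binding $x$ therefore pays at least $2(g-1)$ on each edge with $x_s\oplus x_{s'}\ne y_{ss'}$.

The binary entropy of $1/20$ is below $0.3$. So at most $2^n\cdot2^{0.3(3n/2)}<2^{3n/2}$ vectors $y$ admit an $x$ that violates at most $1/20$ of the edges. For any other $y$, every static binding costs at least $(g-1)/10$ per step. □

## 6. CONCLUSIONS AND FUTURE WORK

In this article, we showed that for Markovian control flow and metric switching costs, one static binding comes within a polylogarithmic factor of optimizing each execution separately. It uses no extra FUs and can be found in randomized polynomial time. Under the assumptions of Section 3.2, the guarantee also covers multicycle operations and leakage.

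The true ratio lies between $\Omega(\log N)$ and our upper bound, and we did not try to optimize the exponents. Theorem 2 pays the factor $\rho$ for voltages and does not optimize them jointly with the binding, as Chen et al. [2006] do for DFGs. Removing this factor remains open, as does the question of whether Hamming costs admit a ratio that depends only on $k$.
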